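# Learning causal graphs via kernel operators without sparsity: the optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solea, Li and Kim (2025) proved that the Markov equivalence class of a directed acyclic graph (DAG) can be estimated uniformly consistently when every nonzero conjoined conditional cross-covariance operator has norm above $\tau$. Their theorem fixes $\tau$ and the number of nodes $p$, and assumes that the estimated operators converge uniformly. We replace that assumption by a bound on reproducing kernel norms and determine the sample size needed. If the Markov blankets have at most $q$ members, the order $\tau^{-2}\{\log p+\min(q,1/\tau)\}$ is sufficient, and in general necessary. Without any sparsity assumption, the minimax faithfulness margin is therefore $\sqrt{\log p/n}+\min(\sqrt{p/n},n^{-1/3})$. For bounded variables and Gaussian kernels with the usual bandwidth scaling, the optimal sample size is $\tau^{-2}\log p$ for every $q$.

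**Keywords:** causality; conditional independence; minimax rate; strong faithfulness; sufficient dimension reduction

## 1. Introduction

Causal relations among observed variables are commonly described by a directed acyclic graph (DAG), which constraint-based methods learn by testing conditional independence (Spirtes et al., 2000). In this paper, we determine how many observations this requires when dependence is measured by operators on reproducing kernel Hilbert spaces (RKHS).

Formally, suppose that $X=(X^1,\dots,X^p)$ is Markov with respect to a DAG $\mathsf G$ on $\mathsf V=\{1,\dots,p\}$. From $n$ independent copies of $X$, we wish to recover the completed partially directed acyclic graph $\mathrm{CPDAG}(\mathsf G)$, which represents the Markov equivalence class.

Solea, Li and Kim (2025), henceforth SLK, reduce each conditioning vector to a nonlinear sufficient predictor by generalized sliced inverse regression (GSIR). They then threshold the conjoined conditional cross-covariance operator (CCCO) of Fukumizu et al. (2007). Their Theorem 9 gives a rate that is at best $n^{-1/12}$, and their Theorems 10 and 11 give consistency for fixed $p$. Their Theorem 13 gives uniform consistency under $\tau$-strong faithfulness, for fixed $p$ and $\tau$. It provides no sample size, and its condition (b) assumes uniform convergence of the estimated operators.

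### 1.1 Proposal and contributions

We keep the CCCO as the measure of signal strength, and assume that the regression operators and sufficient predictors have norm at most $R$. We need no finite rank, completeness or eigenvalue gap. Strong faithfulness is required only for pairs that are adjacent or have a common child. Our results are as follows.

1. These conditions force every Markov blanket to have at most $\lceil 3R/\tau\rceil$ members (Theorem 3).
2. If the blankets have at most $q$ members, where $q=p-1$ is allowed, a new algorithm recovers the CPDAG with
$$n\asymp\frac{\log p+\min(q,1/\tau)}{\tau^2}\tag{1}$$
observations (Theorem 6).
3. There are fixed kernels for which no estimator improves on (1) (Theorem 7). Thus the graph can require a margin of order $n^{-1/3}$, although each single test needs only $n^{-1/2}$.
4. For bounded variables and suitably scaled kernels, our operator estimator converges at rate $\sqrt{\log p/n}$ simultaneously over conditioning sets of all sizes (Theorem 5). The optimal sample size is then $\tau^{-2}\log p$.

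### 1.2 Related work

Li and Kim (2024) developed the undirected version of the SLK method. Choi et al. (2026) improved the GSIR rate from $n^{-1/4}$ to nearly $n^{-1/3}$ under eigenvalue decay. For a single test, the bias of a residual-product statistic is known to be a product of regression errors (Shah and Peters, 2020; Zhang et al., 2024). We use this principle with a statistic of the type introduced by Zhang et al. (2011), and do not claim the single-test rate as new.

The standard analysis of the PC algorithm takes a union bound over $p^{O(q)}$ tests (Kalisch and Bühlmann, 2007; Chakraborty and Shojaie, 2021). Even with root-$n$ tests, this gives $\tau^{-2}q\log p$. Among other nonparametric results, the bound of Jamshidi et al. (2024) is quadratic in the product of the degree and $\log p$, and that of Gao and Aragam (2021) is exponential in the Markov boundary size. Gao et al. (2025) obtained optimal sample sizes for poly-forests. These papers use other dependence measures, so their signal parameters are not directly comparable with $\tau$. To our knowledge, matching bounds for general DAGs in the kernel model have not been published.

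Several ideas below have precedents. Estimating blankets first is due to Margaritis and Thrun (1999), and counting candidate sets by their overlap with the true set follows Wainwright (2009). Restricting strong faithfulness to nearby pairs is in the spirit of Uhler et al. (2013). Proposition 4 adapts the RKHS enlargement of Shalev-Shwartz et al. (2011), using a kernel of Christmann and Steinwart (2010). Ruan et al. (2021) studied uniform concentration over kernel weights for other statistics. Our lower bound uses the codes of Gallager (1963), together with nearly complete graphs like those used by Mokhtarian et al. (2021) to bound the number of tests.

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 develops the population theory and Section 4 the estimator. Section 5 states the upper and lower bounds, and Section 6 discusses their limits. The proofs are in the Appendix.

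## 2. Preliminaries and notation

A *triple* $(i,j,S)$ has $i\ne j$ and $S\subseteq\mathsf V\setminus\{i,j\}$. A distribution is Markov with respect to $\mathsf G$ if d-separation implies conditional independence. The Markov blanket $\mathrm{mb}(i)$ consists of the nodes adjacent to $i$ and the other parents of its children. We use three standard facts (Spirtes et al., 2000; Meek, 1995).

- **(G1)** The set $\mathrm{mb}(i)$ d-separates $i$ from all remaining nodes. Nonadjacent nodes $i,j$ are d-separated by the parents of $i$ or by the parents of $j$.
- **(G2)** Let $j\in\mathrm{mb}(i)$. If $j$ is adjacent to $i$, or if $S$ contains all nodes adjacent to $i$, then $S$ does not d-separate $i$ and $j$.
- **(G3)** Given the skeleton and a d-separating set for each nonadjacent pair, the orientation step of the PC algorithm returns the CPDAG.

Kernels are measurable and Hilbert spaces are separable. We identify tensors with Hilbert–Schmidt operators, and write $\|\cdot\|$ for every Hilbert norm. A tilde marks an independent copy. Throughout, $R\ge1$, $0<\tau\le1$, $0<\alpha<1$ and $1\le q\le p-1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$.

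## 3. Methodology

### 3.1 Reproducing kernel Hilbert spaces and regression operators

For each node $i$, let $\kappa_i$ be a kernel with $\kappa_i(x,x)\le1$ and RKHS $\mathcal H_i$. For each conditioning set $S$, let $\kappa_S$ be a kernel with RKHS $\mathcal H_S$, where $\kappa_\emptyset=1$. The kernels $\kappa_i$ and $\kappa_{\{i\}}$ may differ. The following assumption is in force throughout.

**Assumption 1** *Each $\kappa_S$ is a probability mixture of product kernels $\prod_{k\in S}\kappa_{k,\theta}(z_k,z_k')$. Every factor is positive semidefinite, takes values in $[0,1]$, and equals 1 on the diagonal.*

This covers the Gaussian, Laplace, Matérn and Cauchy kernels with arbitrary bandwidths. Write
$$\phi_i=\kappa_i(\cdot,X^i),\quad w_S=\kappa_S(\cdot,X^S),\quad \mu_{i|S}=\mathbb E(\phi_i\mid X^S),\quad e_{i|S}=\phi_i-\mu_{i|S}.$$
The next assumption concerns a pair $(i,S)$ with $i\notin S$.

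**Assumption 2** *There are $a\in\mathcal H_i$ and $B:\mathcal H_S\to\mathcal H_i$, with Hilbert–Schmidt norm at most $R$, such that $\mu_{i|S}=a+Bw_S$ almost surely.*

This is a quantitative form of the range condition of SLK. Some restriction is needed, since conditional independence is not testable in general (Shah and Peters, 2020).

### 3.2 Conjoined conditional cross-covariance operator and strong faithfulness

A *sufficient predictor* for $(i,j,S)$ is a vector $U=Fw_S$, with $F:\mathcal H_S\to\mathbb R^d$ bounded and linear, such that $(X^i,X^j)\perp\!\!\!\perp X^S\mid U$. Its norm is $\|F\|$, and $d$ is arbitrary.

On $(X^i,U)$ we use the kernel $\kappa_i(x,x')\exp(-\|u-u'\|^2/4)$. The Gaussian kernel has this form after $U$ is rescaled. The CCCO $\Sigma_{ij|U}$ is the expected conditional cross-covariance, given $U$, of the features of $(X^i,U)$ and $(X^j,U)$. It agrees with formula (10) of SLK under their Assumption 9 (Fukumizu et al., 2004). Put $\Xi_{ij|S}=\mathbb E(e_{i|S}\otimes e_{j|S}\mid X^S)$. By sufficiency,
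$$\|\Sigma_{ij|U}\|^2=\mathbb E\big[\langle\Xi_{ij|S},\tilde\Xi_{ij|S}\rangle e^{-\|U-\tilde U\|^2/2}\big]\le\big(\mathbb E\|\Xi_{ij|S}\|\big)^2.\tag{2}$$

**Definition 1** *A triple is $\tau$-dependent if $\|\Sigma_{ij|U}\|\ge\tau$ for some sufficient predictor $U$ of norm at most $R$.*

**Definition 2** *Let $m=\min(q,\lceil3R/\tau\rceil)$. The class $\mathcal P(p,q,\tau,R)$ consists of the pairs $(P,\mathsf G)$ such that*

1. *$P$ is Markov with respect to $\mathsf G$, and $|\mathrm{mb}(i)|\le q$ for all $i$;*
2. *Assumption 2 holds whenever $|S|\le\min(2m,p-2)$;*
3. *$(i,j,S)$ is $\tau$-dependent whenever $j\in\mathrm{mb}(i)$, $|S|\le2m$, and $S$ does not d-separate $i$ and $j$.*

The choice $q=p-1$ imposes no sparsity. Unlike Definition 12 of SLK, part 3 allows the dependence between distant nodes to be arbitrarily weak.

**Theorem 3** *If $(P,\mathsf G)\in\mathcal P(p,q,\tau,R)$, then $|\mathrm{mb}(i)|\le m$ for every $i$.*

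A telescoping argument like that of Bresler (2015) would give the order $\tau^{-2}$. The order $\tau^{-1}$ comes from a distribution-free inequality for product kernels (Lemma 10), and is attained by the construction for Theorem 7.

### 3.3 An operator that dominates the CCCO

One operator controls the CCCO for all sufficient predictors at once, so the predictor need not be estimated. Let $\lambda=4R^2$, $K_S=\exp\{\lambda(\kappa_S-1)\}$ and $v_S=K_S(\cdot,X^S)$. Define
$$\xi_{ij|S}=e_{i|S}\otimes e_{j|S}\otimes v_S,\qquad \Gamma_{ij|S}=\mathbb E\xi_{ij|S},\qquad \rho=\tfrac14e^{-2R^2}\tau.$$

**Proposition 4** *If $X^i\perp\!\!\!\perp X^j\mid X^S$, then $\Gamma_{ij|S}=0$. If $(i,j,S)$ is $\tau$-dependent, then $\|\Gamma_{ij|S}\|\ge3\rho$.*

## 4. Estimation

### 4.1 Implementation of the operator

Take two disjoint subsamples of size $N=\lfloor n/2\rfloor$, with empirical means $\mathbb E_1$ and $\mathbb E_2$. Let $\bar w_S=(1,w_S)$. Let $\hat\beta$ be the minimum-norm minimizer of $\mathbb E_1\|\phi_i-\beta\bar w_S\|^2$ over operators with $\|\beta\|\le3R$. Set
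$$\hat e_{i|S}=\phi_i-\hat\beta\bar w_S,\qquad \hat\xi_{ij|S}=\hat e_{i|S}\otimes\hat e_{j|S}\otimes v_S,\qquad \hat\Gamma_{ij|S}=\mathbb E_2\hat\xi_{ij|S}.$$
Then $\|\hat\Gamma_{ij|S}\|^2$ is the average entry of the entrywise product of three Gram matrices.

### 4.2 A new algorithm

A *chain* of length $r$ from $(i,S)$ is a sequence $j_1,\dots,j_r$ of distinct nodes outside $S\cup\{i\}$. Write $S_l=S\cup\{j_1,\dots,j_{l-1}\}$. Call a set $S\subseteq\mathsf V\setminus\{i\}$ *closed* for $i$ if $|S|\le m$ and every chain from $(i,S)$ of length $1\le r\le m$ satisfies
$$\frac1r\sum_{l=1}^r\|\hat\Gamma_{ij_l|S_l}\|\le\rho.$$
Averaging along chains is what avoids the product $q\log p$. A set that misses $r$ members of the blanket will be closed only after a deviation of probability $e^{-crn\tau^2}$, and there are at most $p^{2r}$ such sets to exclude.

**Algorithm 1**

1. For each $i$, let $\hat M_i$ be a closed set of smallest size, or $\emptyset$ if there is none.
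2. Start from the complete graph and consider each ordered pair $(i,j)$. If $j\notin\hat M_i$, delete $i-j$ and record $\hat M_i$ as its separating set. Otherwise, if some $S\subseteq\hat M_i\setminus\{j\}$ has $\|\hat\Gamma_{ij|S}\|\le\rho$, delete $i-j$ and record $S$.
3. Apply the orientation step of the PC algorithm, and call the result $\widehat{\mathrm{CPDAG}}$.

## 5. Asymptotic theory

The bounds below hold in finite samples, so $p$, $q$ and $\tau$ may all vary with $n$.

### 5.1 Convergence rate over all conditioning sets

**Assumption 3** *There are a Hilbert-valued map $\chi$ with $\|\chi\|\le1$, and random variables $\Theta_S\ge0$ with $\mathbb E\Theta_S^2\le\Lambda$, such that for every nonempty $S$,*
$$\kappa_S(z,z')=\mathbb Ee^{-\Theta_S\psi_S(z,z')},\qquad\psi_S(z,z')=\frac1{|S|}\sum_{k\in S}\|\chi(z_k)-\chi(z_k')\|^2.$$

The main example is $\exp(-\gamma\|z-z'\|^2/|S|)$ on a bounded range.

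**Theorem 5** *Under Assumption 3, with probability at least $1-\alpha$,*
$$\|\hat\Gamma_{ij|S}-\Gamma_{ij|S}\|\le C(R,\Lambda)\sqrt{\log(p/\alpha)/n}$$
*simultaneously for all triples such that $(i,S)$ and $(j,S)$ satisfy Assumption 2, whatever the size of $S$.*

### 5.2 Uniform consistency of the estimator of the DAG

**Theorem 6** *Suppose that one of the following holds:*

*(a) $n\ge C(R)\,\tau^{-2}\{\log(p/\alpha)+\min(q,1/\tau)\}$;*

*(b) Assumption 3 is satisfied and $n\ge C(R,\Lambda)\,\tau^{-2}\log(p/\alpha)$.*

*Then*
$$\sup_{(P,\mathsf G)\in\mathcal P(p,q,\tau,R)}\mathbb P\{\widehat{\mathrm{CPDAG}}\ne\mathrm{CPDAG}(\mathsf G)\}\le\alpha.$$

With Gaussian kernels, every distribution covered by Theorems 10 and 11 of SLK belongs to $\mathcal P(p,p-1,\tau,R)$ for all large $R$ and small $\tau$. Indeed, their Assumptions 3, 4 and 6 place $\mathbb E\{g(X^i,X^j)\mid X^S\}$, for $g$ in the RKHS, in the span of 1 and finitely many members of $\mathcal H_S$. By density, the same holds for all square-integrable $g$, which gives Assumption 2. Their predictors have finite norm, and the finitely many nonzero CCCO norms have a positive minimum. Letting $R\to\infty$, $\tau\to0$ and $\alpha\to0$ slowly therefore recovers their pointwise consistency conclusions.

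### 5.3 Optimality

**Theorem 7** *There is an absolute constant $R_0$ such that, for $R\ge R_0$ and $\tau\le\tau_0(R)$, every estimator of the CPDAG errs with probability at least $1/4$ at some member of $\mathcal P(p,q,\tau,R)$ in each of the following cases. Here $h=\min(q,1/\tau)$.*

*(a) The sample size is $n\le c\tau^{-2}(\log p+h)$, the conditioning kernel is $\kappa_S(z,z')=(1+\|z-z'\|^2)^{-1}$, and $\kappa_i$ is either $e^{-\gamma(x-x')^2}$ with $\gamma\ge8h$, or the fixed kernel $e^{-8(x-x')^2}\mathbf 1\{\operatorname{sgn}x=\operatorname{sgn}x'\}$.*

*(b) The sample size is $n\le c\tau^{-2}\log p$, the variables lie in $[-1,1]$, and the kernels are $\kappa_i(x,x')=e^{-(x-x')^2}$ and $\kappa_S(z,z')=e^{-\|z-z'\|^2/|S|}$.*

*This remains true if every triple that is not d-separated is required to be $\tau$-dependent.*

The two cases match the two parts of Theorem 6. Solving (1) for $\tau$ gives the following.

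**Corollary 8** *Take $q=p-1$, $R\ge R_0$, $\tau\le\tau_0(R)$ and the fixed kernels of Theorem 7(a). Let*
$$\tau_n^*=\sqrt{\log p/n}+\min\big(\sqrt{p/n},\,n^{-1/3}\big).$$
*The minimax error probability is at most $1/10$ if $\tau\ge C\tau_n^*$, and at least $1/4$ if $\tau\le c\tau_n^*$.*

## 6. Discussion

The results are sharp in $p$, $q$ and $\tau$, but they have limits. They concern Algorithm 1 rather than the GSIR plug-in estimator. The uniform bound $R$ replaces condition (b) of SLK and is not implied by it. The algorithm takes $R$ and $\tau$ as inputs and evaluates $p^{O(m)}$ statistics, and the constants grow exponentially in $R^2$.

The term $\min(q,1/\tau)$ cannot be removed under Assumption 1 alone, and it disappears under Assumption 3. For Gaussian conditioning kernels with unbounded variables, Theorem 6(a) applies, but we do not know whether this term is necessary.

## Appendix

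### Basics of concentration and least squares

Write $\nu_1=\mathbb E_1-\mathbb E$ and $\nu_2=\mathbb E_2-\mathbb E$, and let $\nu$ denote either one. When $\mathbb E$ is applied to a fitted function, the fit is held fixed. Part (a) below is Talagrand's inequality (Massart, 2000). Part (b) follows from the bounded differences inequality.

**Lemma 9** *For $t\ge1$, each of the following has probability at least $1-e^{-t}$.*

*(a) For a separable class of functions with $|f|\le b$ and $\mathbb Ef^2\le\sigma^2$, the variable $Z=\sup_f|\nu f|$ satisfies $Z\le C_0(\mathbb EZ+\sigma\sqrt{t/N}+bt/N)$, where $C_0$ is absolute.*

*(b) For a Hilbert-valued $\zeta$ with $\|\zeta\|\le b$, we have $\|\nu\zeta\|\le3b\sqrt{t/N}$.*

We also use $\mathbb E\|\nu\zeta\|\le(\mathbb E\|\zeta\|^2/N)^{1/2}$.

Under Assumption 2, $\|a\|\le1+R$, so $\beta_0=(a,B)$ satisfies $\|\beta_0\|\le3R$. For $\|\beta\|\le3R$, put
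$$g_\beta=\|\phi_i-\beta\bar w_S\|^2-\|\phi_i-\beta_0\bar w_S\|^2,\qquad D(\beta)=\mathbb Eg_\beta=\mathbb E\|(\beta-\beta_0)\bar w_S\|^2.$$
Then $|g_\beta|\le C$ and $\mathbb Eg_\beta^2\le CD(\beta)$. Expanding the squares gives
$$\sup_\beta|\nu_1g_\beta|\le C\{\|\nu_1(\bar w_S\otimes\bar w_S)\|+\|\nu_1(\phi_i\otimes\bar w_S)\|\}.\tag{3}$$
Let $\delta_i=\hat e_{i|S}-e_{i|S}$. This is a bounded function of $X^S$ with $\mathbb E\|\delta_i\|^2=D(\hat\beta)$. Since the true residuals have conditional mean zero,
$$\|\mathbb E\hat\xi_{ij|S}-\Gamma_{ij|S}\|=\|\mathbb E(\delta_i\otimes\delta_j\otimes v_S)\|\le(\mathbb E\|\delta_i\|^2\,\mathbb E\|\delta_j\|^2)^{1/2}.\tag{4}$$

### Proof of Theorem 3

**Lemma 10** *Let $Z=X^T$. For each $k\in T$, let $Z^{(k)}$ have the same law as $Z$ and agree with $Z$ outside coordinate $k$. If $f(z)=B\kappa_T(\cdot,z)$ with $B$ Hilbert–Schmidt, then*
$$\sum_{k\in T}\mathbb E\|f(Z)-f(Z^{(k)})\|\le\sqrt8\,\|B\|.$$

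**Proof** Let $D_k=\kappa_T(\cdot,Z)-\kappa_T(\cdot,Z^{(k)})$ and $u_k=BD_k/\|BD_k\|$, with $0/0=0$. The left side equals
$$\Big\langle B,\sum_k\mathbb E(u_k\otimes D_k)\Big\rangle\le\|B\|\Big(\sum_{k,l}\mathbb E|\langle D_k,\tilde D_l\rangle|\Big)^{1/2}.$$
The inner products $\langle D_k,\tilde D_l\rangle$ are linear in the kernel. It therefore suffices to bound the double sum by 8 for a single product kernel.

Let $a_r=\kappa_{r,\theta}(Z_r,\tilde Z_r)\in[0,1]$. For $k\ne l$,
$$\langle D_k,\tilde D_l\rangle=(a_k-a_k')(a_l-a_l')\prod_{r\ne k,l}a_r,$$
where $a_k'=\kappa_{k,\theta}(Z_k^{(k)},\tilde Z_k)$ and $a_l'=\kappa_{l,\theta}(Z_l,\tilde Z_l^{(l)})$. Apply $|a-a'|\le(1-a)+(1-a')$ to both differences. The four resulting terms are one function evaluated at $(Z,\tilde Z)$, $(Z^{(k)},\tilde Z)$, $(Z,\tilde Z^{(l)})$ and $(Z^{(k)},\tilde Z^{(l)})$. These pairs have the same law, so
$$\mathbb E|\langle D_k,\tilde D_l\rangle|\le4\,\mathbb E\Big[(1-a_k)(1-a_l)\prod_{r\ne k,l}a_r\Big].$$
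For $k=l$, the inner product is $\prod_{r\ne k}a_r$ times an alternating sum of four values of $1-\kappa_{k,\theta}$. The same argument gives the bound $4\,\mathbb E[(1-a_k)\prod_{r\ne k}a_r]$.

Let $\pi_s$ be the probability of exactly $s$ failures in independent trials with success probabilities $a_r$. The double sum is at most $4\,\mathbb E(\pi_1+2\pi_2)\le8$. ∎

Suppose that $|\mathrm{mb}(i)|>m$. Then $m=\lceil3R/\tau\rceil\le p-2$. List $\mathrm{mb}(i)$ with the nodes adjacent to $i$ first, and let $T$ consist of the first $m$ entries. By (G2), $(i,k,T\setminus k)$ is $\tau$-dependent for each $k\in T$. Also,
$$\Xi_{ik|T\setminus k}=\mathbb E\{(\mu_{i|T}-\mu_{i|T\setminus k})\otimes\phi_k\mid X^{T\setminus k}\}.$$
Write $\mu_{i|T}=a+f(Z)$ by Assumption 2. Form $Z^{(k)}$ by redrawing $X^k$ from its conditional law given $X^{T\setminus k}$. Then $\mu_{i|T\setminus k}=a+\mathbb E\{f(Z^{(k)})\mid Z\}$. By (2), Jensen's inequality and Lemma 10,
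$$3R\le m\tau\le\sum_{k\in T}\mathbb E\|f(Z)-f(Z^{(k)})\|\le\sqrt8R,$$
which is a contradiction. □

### Proof of Proposition 4

Omit the subscripts. Since $\Gamma=\mathbb E(\Xi\otimes v)$, the first claim is immediate. For the second, let $T_r=\mathbb E(\Xi\otimes w^{\otimes r})$. Expanding $K_S$ gives
$$\|\Gamma\|^2=e^{-\lambda}\sum_{r\ge0}\lambda^r\|T_r\|^2/r!.$$
For $f\in\mathcal H_S$, the Cauchy–Schwarz inequality yields
$$\big\|\mathbb E(\Xi e^{\mathrm i\langle f,w\rangle})\big\|^2\le\Big(\sum_r\frac{\|f\|^r\|T_r\|}{r!}\Big)^2\le e^{\lambda+\|f\|^2/\lambda}\|\Gamma\|^2.$$
Take $f=F^*g$, with $g$ standard normal in $\mathbb R^d$. By (2), the left side averages to $\|\Sigma_{ij|U}\|^2$. If $s_k$ are the singular values of $F$, then
$$\mathbb Ee^{\|F^*g\|^2/\lambda}=\prod_k(1-2s_k^2/\lambda)^{-1/2}\le(1-2R^2/\lambda)^{-1/2}=\sqrt2.$$
Hence $\|\Gamma\|\ge2^{-1/4}e^{-2R^2}\tau\ge3\rho$. □

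### Proof of Theorem 5

**Lemma 11** *Let $\zeta$ be a Hilbert-valued function of $X$ with $\|\zeta\|\le1$, and let $\ell=\log(8p/\alpha)$. With probability at least $1-\alpha$, for all nonempty $S$ and all $\theta\ge0$,*
$$\iint\langle\zeta(x),\zeta(x')\rangle e^{-\theta\psi_S(x,x')}\,\nu(dx)\,\nu(dx')\le C(1+\theta^2)\ell/N.$$

**Proof** For an integer $L\ge1$, define
$$a_L=\big(1-\|\chi\|^2/L,\ \sqrt{2/L}\,\chi,\ \|\chi\|^2/L\big),$$
and let $O$ be the isometry that changes the sign of the last component. Direct calculation gives
$$\langle a_L(y),Oa_L(y')\rangle=1-\|\chi(y)-\chi(y')\|^2/L,\qquad\|a_L\|^2\le1+2/L^2.$$
For $J=(k_1,\dots,k_r)\in\mathsf V^r$, put $a_{L,J}(x)=a_L(x_{k_1})\otimes\dots\otimes a_L(x_{k_r})$. By Lemma 9(b),
$$\|\nu(\zeta\otimes a_{L,J})\|^2\le9(1+2/L^2)^r(r+L)\ell/N\tag{5}$$
for all $r\ge0$, $L\ge1$ and $J$, except with probability $\sum_{r,L}p^re^{-(r+L)\ell}\le\alpha$.

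The function $(1-\psi_S/L)^r$ is the average over $J\in S^r$ of $\langle a_{L,J}(x),O^{\otimes r}a_{L,J}(x')\rangle$. So the double integral with this function in place of $e^{-\theta\psi_S}$ is at most the right side of (5).

Finally, $e^{-\theta\psi_S}=\mathbb E(1-\psi_S/L)^\Pi$, where $\Pi$ is Poisson with mean $\theta L$. Averaging (5) over $r=\Pi$ gives the bound
$$9\{\theta L(1+2/L^2)+L\}e^{2\theta/L}\ell/N.$$
Choose $L=\lfloor\theta\rfloor+1$. ∎

In the rest of this proof, $C$ may depend on $\Lambda$. Apply Lemma 11 at level $\alpha/(6p^2)$ to both subsamples and to every $\zeta$ of the form $1$, $\phi_i$ or $\phi_i\otimes\phi_j$.

Let $a\in\{0,1,2\}$ and $b\in\{0,1\}$. Then $\kappa_S^aK_S^b=\mathbb Ee^{-\Theta\psi_S}$, where $\Theta$ is a sum of $a+b\Pi$ independent copies of $\Theta_S$ and $\Pi$ is Poisson with mean $\lambda$. Since $\mathbb E\Theta^2\le\Lambda\,\mathbb E(2+\Pi)^2$, we obtain
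$$\|\nu(\zeta\otimes w_S^{\otimes a}\otimes v_S^{\otimes b})\|\le C\varepsilon_n,\qquad\varepsilon_n=\sqrt{\log(p/\alpha)/n},\tag{6}$$
simultaneously for all $S$. The empty set corresponds to $\theta=0$.

Because $\mathbb E_1g_{\hat\beta}\le0$, (3) and (6) give $D(\hat\beta)\le C\varepsilon_n$. The bias (4) is thus at most $C\varepsilon_n$. Moreover, $\hat\xi_{ij|S}$ is the image of $(\phi_i,\bar w_S)\otimes(\phi_j,\bar w_S)\otimes v_S$ under a linear map of operator norm at most $C$. Each of the nine blocks of this tensor is covered by (6). Hence $\|\nu_2\hat\xi_{ij|S}\|\le C\varepsilon_n$, and the theorem follows. □

### Proof of Theorem 6

**Lemma 12** *Suppose that $(i,S)$ and $(j,S)$ satisfy Assumption 2, and let $t\ge1$. With probability at least $1-3e^{-t}$,*
$$\|\hat\Gamma_{ij|S}-\mathbb E_2\xi_{ij|S}\|\le C(N^{-1/2}+t/N).$$

**Proof** We use the standard localization argument for convex losses. Let $\eta=C'(N^{-1/2}+t/N)$. By (3) and Lemma 9(a), with probability at least $1-e^{-t}$,
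$$\sup_{\beta:\,D(\beta)\le\eta}|\nu_1g_\beta|\le C(N^{-1/2}+\sqrt{\eta t/N}+t/N)<\eta,$$
provided $C'$ is large. If $D(\hat\beta)>\eta$, some $\beta$ on the segment from $\beta_0$ to $\hat\beta$ has $D(\beta)=\eta$. By convexity $\mathbb E_1g_\beta\le0$, so $|\nu_1g_\beta|\ge\eta$, a contradiction. Hence $\mathbb E\|\delta_i\|^2\le\eta$, and the same argument applies to $j$.

Condition on a first subsample for which both bounds hold. The variable $\zeta=\hat\xi_{ij|S}-\xi_{ij|S}$ satisfies $\|\zeta\|\le C$ and $\mathbb E\|\zeta\|^2\le C\eta$, and $\|\mathbb E\zeta\|\le\eta$ by (4). Lemma 9(a), applied to the linear functionals of norm at most one, gives
$$\|\mathbb E_2\zeta\|\le\eta+C(\sqrt{\eta t/N}+t/N)\le C\eta$$
with probability at least $1-e^{-t}$. ∎

**Lemma 13** *Fix a chain of length $r$ from $(i,S)$, and let $t\ge1$. With probability at least $1-e^{-t}$,*
$$\frac1r\sum_{l=1}^r\|\nu_2\xi_{ij_l|S_l}\|\le C\Big(\frac1{\sqrt N}+\sqrt{\frac t{rN}}+\frac tN\Big).$$

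**Proof** The sum equals the supremum of $|\nu_2f_u|$ over $\|u_1\|,\dots,\|u_r\|\le1$, where $f_u=\sum_l\langle u_l,\xi_{ij_l|S_l}\rangle$. We have $|f_u|\le4r$, and the supremum has mean at most $4r/\sqrt N$.

View $u_l$ as an operator into $\mathcal H_i$, and put $D_l=u_l(e_{j_l|S_l}\otimes v_{S_l})$. Then $\|D_l\|\le2$, $D_l$ is a function of $X^{S_l\cup\{j_l\}}$, and $\mathbb E(D_l\mid X^{S_l})=0$. Moreover,
$$f_u=\Big\langle\phi_i,\sum_lD_l\Big\rangle-\sum_l\langle\mu_{i|S_l},D_l\rangle.$$
Both sums have martingale differences as their terms, so $\mathbb Ef_u^2\le2(4r)+2(4r)=16r$. Apply Lemma 9(a) and divide by $r$. ∎

We now prove the theorem. Write $M_i=\mathrm{mb}(i)$, so that $|M_i|\le m$ by Theorem 3. For each $i$, consider three nonrandom families of chains.

1. All chains from $(i,M_i)$ of length $r\le m$. There are at most $p^r$ of length $r$.
2. For each $S\ne M_i$ with $i\notin S$ and $|S|\le|M_i|$, one chain from $(i,S)$ that lists $M_i\setminus S$, with the nodes adjacent to $i$ first. Its length $r$ is at least 1, and $|S\setminus M_i|\le r$. There are thus at most $p^{2r}$ of length $r$.
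3. The chains consisting of a single $j\in M_i$, from $(i,S)$ with $S\subseteq M_i\setminus\{j\}$. There are at most $p2^m$.

All conditioning sets involved have size at most $\min(2m,p-2)$. We claim that, with probability at least $1-\alpha$, all these chains satisfy
$$\frac1r\sum_{l=1}^r\|\hat\Gamma_{ij_l|S_l}-\Gamma_{ij_l|S_l}\|\le\rho.\tag{7}$$

In case (b), this follows from Theorem 5. In case (a), let $\ell=\log(8p/\alpha)$. Apply Lemma 12 with $t=(2m+2)\ell$ to the at most $p^{2m+2}$ triples with $|S|\le2m$. Apply Lemma 13 with $t=3r\ell$ to the first two families, and with $t=m+2\ell$ to the third. The total failure probability is at most
$$3p^{2m+2}e^{-(2m+2)\ell}+2p\sum_{r\ge1}p^{2r}e^{-3r\ell}+p^22^me^{-m-2\ell}\le\alpha.$$
Outside this event, the left side of (7) is at most
$$C\Big(\sqrt{\frac{m+\ell}N}+\frac{m\ell}N\Big).$$
Since $m\le4R\min(q,1/\tau)$, both terms are arbitrarily small multiples of $\tau$ when the constant in (a) is large. This proves the claim.

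Assume (7). In the first family every $\Gamma$ vanishes, by (G1) and the Markov property, so $M_i$ is closed. In the second family every $\Gamma$ has norm at least $3\rho$, by (G2) and Proposition 4. No other set of size at most $|M_i|$ is therefore closed, and $\hat M_i=M_i$.

For the third family, (7) and Proposition 4 show that a test in step 2 accepts exactly when $S$ d-separates $i$ and $j$. By (G1), step 2 returns the true skeleton with valid separating sets. The result follows from (G3). □

### Proof of Theorem 7

Let $\epsilon=C_1\tau$, where $C_1=C_1(R)\ge1$ is large, and take $\tau_0$ small enough that $\epsilon\le1/2$.

All distributions below have finite support, and each nonisolated variable takes at most ten values. In the Gram matrix of $\kappa_i$ on these values, listed in increasing order, the entries $k$ places from the diagonal are at most $e^{-4k^2}$. Its smallest eigenvalue is therefore at least $1/2$.

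**Lemma 14** *For such a distribution, let $g,g'$ take values in $[-1,1]$. Suppose that $V=\operatorname{cov}\{g(X^i),g'(X^j)\mid X^S\}$ is nonnegative and that $\mathbb EV\ge20e^{R^2}\tau$. Then sufficient predictors of norm at most $R$ exist, and every one of them satisfies $\|\Sigma_{ij|U}\|\ge\tau$.*

**Proof** The kernel $\kappa_S$ is strictly positive definite, so $\mathcal H_S$ contains a function that is injective on the support. A small multiple of it is a sufficient predictor of norm at most $R$.

By the eigenvalue bound, $g$ and $g'$ have RKHS interpolants of squared norm at most 20. Contract the CCCO with these interpolants. Since $\|U\|\le R$, we obtain
$$400\,\|\Sigma_{ij|U}\|^2\ge\mathbb E\big(V\tilde Ve^{-\|U-\tilde U\|^2/2}\big)\ge e^{-2R^2}(\mathbb EV)^2.\qquad∎$$

**Step 1: the term $\log p$.** Let $X^k=x_0W_k$ with $W\in\{\pm1\}^p$, where $x_0=h^{-1/2}$ in case (a) and $x_0=1$ in case (b). Under $P_1$, $W$ is uniform and the graph is empty. Under $P_k$, $2\le k\le p$, $W$ has density $1+\epsilon W_1W_k$ with respect to $P_1$, and the only edge is $1\to k$. Lemma 14 gives $\tau$-dependence for this pair, for every $S$.

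Each nonconstant regression has the form $a+\epsilon W_lb$, with $l\in S$ and $\|b\|\le1$. Put $H=h$ and $\varphi(t)=1/(1+t)$ in case (a). Put $H=|S|$ and $\varphi(t)=e^{-t}$ in case (b). If $\mathbf e_l$ is the $l$th coordinate vector, then
$$\kappa_S(X^S,x_0\mathbf e_l)-\kappa_S(X^S,-x_0\mathbf e_l)=W_l\Big\{\varphi\Big(\frac{|S|-1}H\Big)-\varphi\Big(\frac{|S|+3}H\Big)\Big\}.$$
The function on the left has squared norm $2\{1-\varphi(4/H)\}\le8/H$. For $|S|\le2m\le8Rh$, the term in braces is at least $c/H$. Hence $\|B\|\le C\epsilon\sqrt H\le C\sqrt\tau\le1$ for small $\tau_0$. All the $P_k$ thus belong to the class.

The $\chi^2$ divergence of $(p-1)^{-1}\sum_{k\ge2}P_k^n$ from $P_1^n$ is $\{(1+\epsilon^2)^n-1\}/(p-1)$. If $n\epsilon^2\le\log p$, this is at most 1, so the total variation distance is at most $1/2$. Every estimator then has maximal error at least $1/4$.

This proves (b), and it proves (a) when $h$ is at most a constant multiple of $\log p$. It remains to show that $n\le ch/\tau^2$ is insufficient in case (a) when $h$ exceeds a constant depending on $R$. In particular, we may assume $h\ge8$.

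**Step 2: construction.** Let $s$ be the largest multiple of 6 not exceeding $h/(2C_1^2)$. Then
$$s\ge ch,\qquad s+1\le h\le q,\qquad s\epsilon\le1,\qquad\epsilon^2hs\le1.$$

We use the following result of Gallager (1963, Chapter 2). There is $\delta>0$ such that, for every large multiple $s$ of 6, there are $s/2$ six-element subsets of $[s]=\{1,\dots,s\}$, called checks, with two properties:

- each element lies in three checks;
- distinct members of $\mathcal C=\{A\subseteq[s]:|A\cap E|\text{ is even for every check }E\}$ satisfy $|A\triangle A'|\ge\delta s$.

Counting linear constraints gives $|\mathcal C|\ge2^{s/2}$.

Fix $A\in\mathcal C$. Draw a set $L\subseteq[s]$ and a sign $\sigma$ as follows.

- With probability $3/4$, let $L=\emptyset$ and let $\sigma$ have mean $\epsilon(1-|A|/s)/6$.
- With probability $1/8$, let $L=\{k\}$ with $k$ uniform. Let $\sigma$ have mean $\epsilon$ if $k\in A$, and $-\epsilon$ otherwise.
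- With probability $1/8$, choose a check $E$ uniformly, and then a nonempty $L\subseteq E$ with probability $2^{|L|-1}/364$. Let $\sigma=(-1)^{|L|-1}$.

For $T\subseteq[s]$, let $o(T)$ be the number of checks that meet $T$ in an odd number of elements. The binomial theorem gives
$$\sum_{\emptyset\ne L\subseteq E\setminus T}(-2)^{|L|-1}=\mathbf 1\{|E\cap T|\text{ is odd}\}.$$
Also, $|T\triangle A|=s-|A|+|A\setminus T|-|A^c\setminus T|$. Therefore
$$\mathbb E\big[\sigma\mathbf 1\{L\cap T=\emptyset\}\big]=\frac{\epsilon|T\triangle A|}{8s}+\frac{o(T)}{1456s}.\tag{8}$$
This vanishes at $T=A$. It is at least $\epsilon\delta/8$ at every other member of $\mathcal C$, and at least $\epsilon/1456$ outside $\mathcal C$.

Let $Y_1$ be an independent uniform sign and let $Y_2=\sigma Y_1$. Each $Y_l$ is then uniform and independent of $(L,\sigma)$. Independently of these variables, draw $\vartheta$ with $(1+\vartheta)/2\sim\mathrm{Beta}(1/(2\epsilon),1/(2\epsilon))$. Given $\vartheta$, let $W_1,\dots,W_s$ be independent signs with mean $\vartheta$. Fix a bijection $b:\{\pm1\}^2\to\{1,7,49,343\}$, and set
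$$Z_k=W_k\sqrt{1/h+b(Y_1,Y_2)\mathbf 1\{k\in L\}}.$$
Thus $|Z_k|$ reveals $(Y_1,Y_2)$ when $k\in L$.

Let $P_A$ be the law of $Y_1,Y_2,Z_1,\dots,Z_s$ together with $p-s-2$ independent variables that are uniform on $\pm p^{-1/2}$. In $\mathsf G_A$ these last variables are isolated. The others are ordered as $Z_A,Y_1,Y_2,Z_{A^c}$, and all forward edges are present except $Y_1\to Y_2$.

**Step 3: the Markov property and strong faithfulness.** For a conditioning set $S$, let $T$ index the $Z_k$ that it contains. Given $X^S$, the vector $W$ is independent of $(Y_1,Y_2,L)$, and its law depends only on $W_T$. There are three kinds of nonisolated pairs.

*The pair $(Y_1,Y_2)$.* The conditional covariance is zero if $L\cap T\ne\emptyset$, and equals $\mathbb E(\sigma\mid L\cap T=\emptyset)\ge0$ otherwise. Its mean is (8). Since the $Y_l$ are binary, $Y_1\perp\!\!\!\perp Y_2\mid Z_A$, so $P_A$ is Markov with respect to $\mathsf G_A$.

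*The pair $(Z_k,Z_l)$.* By conjugacy,
$$\mathbb E(W_k\mid X^S)=\bar W:=\frac{\sum_{r\in T}W_r}{1/\epsilon+|T|},\qquad\operatorname{cov}(W_k,W_l\mid X^S)=\frac{1-\bar W^2}{1/\epsilon+|T|+1}\ge\frac\epsilon4.$$
Here we used $|T|\le1/\epsilon$, which gives $|\bar W|\le1/2$.

*The pair $(Y_1,Z_k)$, and symmetrically $(Y_2,Z_k)$.* The variable $Y_1\mathbf 1\{k\in L\}$ is a function of $Z_k$. Its conditional covariance with $Y_1$ is zero if $L\cap T\ne\emptyset$. Otherwise, $\bar Y=\mathbb E(Y_1\mid X^S)$ equals either 0 or $Y_2\,\mathbb E(\sigma\mid L\cap T=\emptyset)$. By (8) and $\mathbb P(L=\emptyset)=3/4$, we have $|\bar Y|\le1/2$. The conditional covariance is then
$$\mathbb E\{(1-\bar YY_1)\mathbf 1\{k\in L\}\mid X^S\}\ge\tfrac12\mathbb P(k\in L\mid X^S).$$
Its mean is at least $\mathbb P(L=\{k\})/2\ge1/(16s)\ge\epsilon/16$.

For large $C_1$, Lemma 14 shows that every triple whose pair is nonisolated is $\tau$-dependent, except for $(Y_1,Y_2)$ with $T=A$. In particular, the graphs $\mathsf G_A$ have distinct CPDAGs. Their blankets have size at most $s+1\le q$.

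**Step 4: Assumption 2.** On the support of $P_A$,
$$\|X^S\|^2=r_S+b(Y_1,Y_2)\,|L\cap T|,$$
where $r_S\in[0,4]$ is nonrandom. The second term lies in the fixed set $\mathcal R=\{k7^l:0\le k\le6,\ 0\le l\le3\}$. It determines $|L\cap T|$, and when it is nonzero it also determines $(Y_1,Y_2)$.

For a polynomial $Q$, let $|Q|_1$ and $|Q|_2$ be the $\ell_1$ and $\ell_2$ norms of its coefficients. In this step, all constants and degree bounds are absolute.

**Lemma 15** *If $r\in\mathcal R$ and $Q$ has bounded degree, then $Q(z)\mathbf 1\{\|z\|^2=r_S+r\}$ agrees on the support with a member of $\mathcal H_S$ of norm at most $C|Q|_2$.*

**Proof** We have $\kappa_S(z,z')=\int_0^\infty e^{-\theta}e^{-\theta\|z-z'\|^2}d\theta$. Expanding $e^{2\theta\langle z,z'\rangle}$ shows that
$$z\mapsto e^{-\theta/2}\{(2\theta)^{|\mathbf k|}/\mathbf k!\}^{1/2}z^{\mathbf k}e^{-\theta\|z\|^2},$$
indexed by multi-indices $\mathbf k$ and by $\theta>0$, is a feature map for $\kappa_S$. Hence $Q(z)\int_1^2a(\theta)e^{-\theta\|z\|^2}d\theta$ has RKHS norm at most $C|Q|_2\|a\|_{L_2}$.

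The functions $\theta\mapsto e^{-\theta r'}$, $r'\in\mathcal R$, are linearly independent in $L_2[1,2]$. Take $a(\theta)$ to be $e^{\theta r_S}$ times the member of their dual basis indexed by $r$. ∎

Call a function of $X^S$ *simple* if it takes values in $[0,1]$ and depends only on $\|X^S\|$, on the $Y_l$ in $S$, and on at most 16 of the $|Z_l|$. Each $Z_l^2-1/h$ lies in $\{0,1,7,49,343\}$. By Lagrange interpolation, a simple function is a sum of at most $|\mathcal R|$ terms of the form in Lemma 15, each with $|Q|_1\le C$.

The conditional probabilities of $Y_1$ and of $Y_2$ given $X^S$ are simple, by Step 3. So are those of $|Z_k|$. To see this, let $N_k$ be the union of the three checks containing $k$. Then $|N_k|\le16$, and $k\in L$ implies $L\subseteq N_k$. There are two cases.

- If $L\cap T\not\subseteq N_k$, then $|Z_k|=h^{-1/2}$.
- Otherwise, every $|Z_l|$ with $l\in T\setminus N_k$ equals $h^{-1/2}$. The conditional law of $|Z_k|$ is then a function of the $|Z_l|$ with $l\in T\cap N_k$ and of the observed $Y_l$.

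These variables and $\|X^S\|$ determine which case occurs.

Next, $W_l=\sqrt h\,Z_l\{1+h(Z_l^2-1/h)\}^{-1/2}$, and the last factor lies in $(0,1]$. Interpolating it gives $W_l=\sqrt h\,Q_0(Z_l)$ for an odd polynomial $Q_0$ of degree at most 9 with $|Q_0|_1\le C$. Different $l$ contribute different monomials. So $\bar W$ is a polynomial with $|\bar W|_2\le C\epsilon\sqrt{hs}\le C$.

Each conditional probability of $Z_k$ is $(1\pm\bar W)/2$ times a simple function, and $|QQ'|_2\le|Q|_1|Q'|_2$. By Lemma 15, every $\mathbb P(X^i=x\mid X^S)$ therefore has a representative in $\mathcal H_S$ of norm at most $C$. The sum
$$\mu_{i|S}=\sum_x\mathbb P(X^i=x\mid X^S)\,\kappa_i(\cdot,x)$$
has at most ten terms. Assumption 2 thus holds for all $(i,S)$ with an absolute constant $R_0$, and $(P_A,\mathsf G_A)\in\mathcal P(p,q,\tau,R)$.

**Step 5: the information bound.** For $A,A'\in\mathcal C$, the two constructions differ only in the mean of $\sigma$ in the first two mixture components. These means lie in $[-\epsilon,\epsilon]$. By data processing and the $\chi^2$ bound on the Kullback–Leibler divergence,
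$$\mathrm{KL}(P_A\|P_{A'})\le\frac{4\epsilon^2}{1-\epsilon^2}\le6\epsilon^2.$$
Fano's inequality bounds the maximal error probability from below by
$$1-\frac{6n\epsilon^2+\log2}{(s/2)\log2}.$$
This is at least $1/4$ when $n\le s/(50\epsilon^2)$. Since $s/\epsilon^2\ge ch/\tau^2$, the proof is complete. □
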